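# Fair Kernels: Spanning Trees Determine the Worst-Case Revenue Cost of Fairness, up to Constants, for Additive Bidders with Independent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising auction is individually fair if similar users see similar distributions of ads. Kuo et al. trained neural networks to estimate how much revenue this requirement costs. We determine the worst-case cost, up to an absolute constant, for every similarity metric and every number of bidders. We assume additive bidders, values that are independent across bidders and users, and one metric shared by all advertisers. The worst ratio of optimal revenue to optimal fair revenue lies between $\rho/4$ and $8\rho$, where

$$\rho=\max_{S}\frac{|S|}{1+\frac12\operatorname{mst}(S)}$$

and $\operatorname{mst}(S)$ is the length of a minimum spanning tree on a nonempty set $S$ of users. The upper bound comes from an exactly fair, strategyproof auction that uses posted prices and entry fees. The lower bound holds even for Bayesian mechanisms that are fair only advertiser by advertiser. The main tool is a description of the probabilities with which a fair allocation can give each user to a different designated advertiser. It is accurate within a factor of two for all metrics, and exact for line metrics and ultrametrics.

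## 1 Introduction

Auctions decide who sees advertisements for jobs, housing and credit. Advertisers bid differently on different people, so a revenue-maximizing auction may show very different opportunities to two equally qualified users. Individual fairness [11] limits this effect through a similarity metric: the ad distributions of two users may differ by at most their distance. Chawla, Ilvento and Jagadeesan [8] formulated the requirement for auctions as *total variation fairness*.

Kuo et al. [18] brought this constraint to multi-item revenue maximization. Optimal auctions are rarely known in that setting, so they trained a network, ProportionNet, to approximate them. One of their aims was to learn what fairness costs the seller. Their experiments cover uniform values and at most six users.

A platform or regulator choosing a metric needs a more general answer. **Which property of the metric decides how much revenue fairness can cost?**

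Simple bounds do not identify it. Scaling an auction down until it is fair loses a factor inversely proportional to the smallest distance, which is useless if two users are identical. Selling all users as one bundle can lose a factor equal to their number.

We show that the relevant property is the largest number of users that can be connected per unit of length. The proof relates fair allocation to network design. Its conclusion has an economic reading: in the worst case, fairness acts like a discount on the value of each user, and the admissible discounts are described by the minimum spanning tree cost-sharing game.

**Our contributions.** The revenue results below assume additive bidders, mutually independent values and a common metric.

- We characterize the probabilities with which users can be fairly assigned to distinct designated advertisers. The characterization is within a factor of two in general, and exact for line metrics and ultrametrics (Theorem 1).
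- We characterize, up to constants, the vectors of per-user discounts for which a fair auction always earns as much as an unconstrained auction with discounted values (Theorem 2).
- We deduce that the worst-case price of fairness is $\Theta(\rho)$ for each metric and each number of bidders (Theorem 3). One bidder already causes the full loss, although fairness costs no welfare with one bidder.
- When each bidder's values are also identically distributed across users, the spanning tree of the whole population determines the price up to a logarithmic factor. Here the worst case includes the number of bidders, and the logarithm is sometimes necessary (Theorem 4).

## 2 Background

We fix the auction model, review the earlier work that we use, and define the fairness constraint.

### 2.1 Auction Model

There are $n$ bidders (advertisers) and a set $M$ of $m$ items (users). An **instance** is a matrix $v=(v_{ij})$ of mutually independent, nonnegative random values with finite means. Bidder $i$ knows row $v_i$, and the seller knows the distributions.

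An allocation is a matrix $z\ge0$ with $\sum_i z_{ij}\le1$ for each user $j$. A bidder who pays $p_i$ has utility $\sum_j v_{ij}z_{ij}-p_i$.

For $x\in[0,1]^M$, write $x(S)=\sum_{j\in S}x_j$. The **discounted instance** $x\circ v$ has values $x_jv_{ij}$.

### 2.2 Desirable Auction Properties

A mechanism is **strategyproof** if truthful bidding maximizes each bidder's utility whatever the others bid. It is **individually rational** (IR) if truthful utility is nonnegative at every bid profile.

**Bayesian incentive compatibility** (BIC) and **interim IR** require these properties only in expectation over the other bidders' values. A bidder's allocation and payment, averaged in this way, are called *interim*. Let $\operatorname{Rev}(v)$ be the supremum of expected revenue over BIC, interim IR mechanisms, with no fairness constraint.

### 2.3 Approximately Optimal Auction Design

Myerson [19] solved the single-item problem. For independent items, work of Hart and Nisan [15], Babaioff et al. [1] and Yao [21] led to constant-factor approximations by simple auctions. Cai, Devanur and Weinberg [5] obtained the factor 8 for many additive bidders. Chawla and Miller [10] and Cai and Zhao [6] used sequential posted prices with entry fees.

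Our pricing analysis adapts these ideas, together with the balanced-price argument from prophet inequalities [13]. We prove the version we need in full. The goods in our auction have correlated values, and raising values can lower optimal revenue [17], so a guarantee for independent items does not transfer automatically.

### 2.4 Fairness

#### 2.4.1 Earlier Work

Dwork et al. [11] introduced individual fairness and expressed fair classification as a linear program. The papers [8, 9] bound the welfare of fair ad allocations when similar users receive similar bids, and [8] computes the welfare loss in an example with a uniform metric. Celis, Mehrotra and Vishnoi [7] maximize revenue under group coverage constraints. En et al. [12] study Lipschitz fairness in online resource allocation. The closest work is [18], whose additive model we use. These papers do not characterize the revenue loss for a general metric.

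#### 2.4.2 Formalizing Fairness

Let $d:M\times M\to[0,1]$ be a metric, where distinct users may be at distance zero. An allocation is **fair** if

$$\sum_{i}|z_{iy}-z_{iy'}|\le d(y,y')\qquad\text{for all }y,y'\in M. \tag{1}$$

Let $\operatorname{FRev}(v)$ be the supremum of revenue over strategyproof, IR mechanisms that are fair at every bid profile.

A mechanism is **weakly fair** if the interim allocation $\pi$ of each type of each bidder satisfies $|\pi_y-\pi_{y'}|\le d(y,y')$. Let $\operatorname{WRev}(v)$ be the supremum of revenue over weakly fair, BIC, interim IR mechanisms. Then

$$\operatorname{FRev}(v)\le\operatorname{WRev}(v)\le\operatorname{Rev}(v).$$

The model of [18] also allows (1) to be imposed separately on categories of advertisers. With a common metric, every such requirement lies between fairness and weak fairness. Section 4.3 treats categories with different metrics.

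### 2.5 Our Work

For nonempty $S\subseteq M$, let $\operatorname{mst}(S)$ be the length of a minimum spanning tree on $S$. Let $\operatorname{path}(S)$ be the length of a shortest path visiting all of $S$. Doubling a tree and shortcutting gives

$$\operatorname{mst}(S)\le\operatorname{path}(S)\le2\operatorname{mst}(S).$$

Our results are stated in terms of

$$\tau(S)=1+\tfrac12\operatorname{mst}(S),\qquad \Gamma=\{x\ge0:\ x(S)\le\tau(S)\text{ for all }S\ne\emptyset\},$$

$$\rho=\max_{S\neq\emptyset}\frac{|S|}{\tau(S)},\qquad \mu=\frac{\tau(M)}{m}.$$

Note that $\Gamma\subseteq[0,1]^M$, and that the largest constant vector in $\Gamma$ has entries $1/\rho$. The inequalities defining $\Gamma$ are the coalition constraints of Bird's spanning tree game [3], with edge lengths $d/2$ and a source at distance 1 from every user.

## 3 Methodology

We repackage the users into goods that can be sold in any way without violating fairness, and then price those goods. The theorems of this section are proved in the Appendix.

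### 3.1 Fair Kernels

A **fair kernel** is a family of functions $K_j:M\to[0,1]$, one for each $j\in M$, such that for all users $y,y'$,

$$\sum_jK_j(y)\le1,\qquad \sum_j|K_j(y)-K_j(y')|\le d(y,y').$$

We treat $K_j$ as a **good** whose buyer is shown to each user $y$ with probability $K_j(y)$. If bidders receive disjoint sets $T_i$ of goods, then $z_i=\sum_{j\in T_i}K_j$ is an allocation. It is fair by the triangle inequality.

Bidder $i$ values good $j$ at

$$V_{ij}=\sum_yK_j(y)v_{iy}\ \ge\ K_j(j)\,v_{ij}.$$

We therefore want the diagonal entries $K_j(j)$ to be large.

**Theorem 1.** *For every metric $d$:*

*(a) Every fair kernel satisfies $\sum_{j\in S}K_j(j)\le1+\frac12\operatorname{path}(S)$ for all nonempty $S$. In particular, its diagonal lies in $2\Gamma$.*

*(b) Every $x\in\Gamma$ is the diagonal of a fair kernel.*

*If $d$ is an ultrametric, or a line metric $d(y,y')=\min\{1,|\xi_y-\xi_{y'}|\}$ with real scores $\xi_y$, then the set of diagonals is exactly $\Gamma$.*

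To prove (b), we show that the dual of maximizing a weighted diagonal is a fractional survivable network design problem, of the kind studied in [14]. We decompose the network into trees using a theorem of Bang-Jensen, Frank and Jackson [2]. The same decomposition has been used for routing problems [4, 20]. Given $x\in\Gamma$, the kernel can be found by a linear program of size $O(m^3)$.

### 3.2 Auction Procedure

> **Algorithm 1: Kernel Auction**
>
> **Input:** a fair kernel $K$, prices $q_{ij}$ and entry fees $e_i(\cdot)$.
>
> 1. Set $S\leftarrow M$.
> 2. For $i=1,\dots,n$:
>    - Bidder $i$ may leave with nothing, or pay $e_i(S)$ and buy any $T_i\subseteq S$ at prices $q_{ij}$.
>    - Select her best option according to her bid, breaking ties in favor of entering and buying.
>    - Set $z_i\leftarrow\sum_{j\in T_i}K_j$ and $S\leftarrow S\setminus T_i$.

Each bidder's menu depends only on earlier bids and includes leaving. The auction is therefore strategyproof and IR. It is fair at every bid profile.

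We compute the prices from a reference instance $u$, normally $u=x\circ v$. Define

$$r_{ij}(b)=\sup_{s>0}\ s\Pr[u_{ij}\ge b+s].$$

This function is nonincreasing and 1-Lipschitz. The supremum is attained because $u_{ij}$ has finite mean. Hence there is a unique $a_j\ge0$ with

$$a_j=\sum_ir_{ij}(a_j).$$

Write $r_{ij}=r_{ij}(a_j)$, let $s_{ij}$ attain this supremum, and put $t_i=\sum_jr_{ij}$. Next, let $b_j\ge a_j$ solve

$$2(b_j-a_j)=h_j,\qquad h_j=\sum_i\mathbb E\,Y_{ij},\qquad Y_{ij}=\min\{(u_{ij}-b_j)_+,\,t_i\}. \tag{2}$$

The solution exists and is unique, since $h_j$ is continuous and nonincreasing in $b_j$. The seller runs whichever of the following has larger expected revenue.

- **Price variant:** $q_{ij}=a_j+s_{ij}$, with no entry fees.
- **Fee variant:** $q_{ij}=b_j$, with $e_i(S)=\big(\sum_{j\in S}\mathbb E\,Y_{ij}-\sqrt2\,t_i\big)_+$.

### 3.3 Revenue Bounds

**Theorem 2.** *Fix a metric $d$ and a number $n\ge1$ of additive bidders with independent values.*

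*(a) For every $x\in\Gamma$ and every instance $v$, a kernel auction earns at least $\frac18\operatorname{Rev}(x\circ v)$.*

*(b) Suppose $x\in[0,1]^M$ satisfies $\operatorname{WRev}(v)\ge\operatorname{Rev}(x\circ v)$ for every instance with $n$ identically distributed bidders. Then $x\in4\Gamma$.*

Thus the set of discounts that a fair seller can always match contains $\Gamma/8$ and is contained in $4\Gamma$. Constant discounts give the price of fairness.

**Theorem 3.** *For every metric $d$ and every $n\ge1$,*

$$\frac\rho4\ \le\ \sup_v\frac{\operatorname{Rev}(v)}{\operatorname{WRev}(v)}\ \le\ \sup_v\frac{\operatorname{Rev}(v)}{\operatorname{FRev}(v)}\ \le\ 8\rho .$$

*The suprema range over instances with $n$ additive bidders, independent values and positive optimal revenue.*

The kernel that gives the upper bound depends only on the metric. So, in the worst case, at most a constant factor is gained by adapting the goods to the priors or bids, by relaxing strategyproofness to BIC, or by relaxing fairness to weak fairness.

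The lower bound places all value on the densest set of users. If users are statistically alike, the average density matters instead.

**Theorem 4.** *Consider additive bidders with independent values.*

*(a) If each bidder's values are identically distributed across users, then for every metric and every $n$,*

$$\operatorname{FRev}(v)\ge\frac{\mu}{8+\ln(1/\mu)}\operatorname{Rev}(v).$$

*(b) For every metric and every $\varepsilon>0$, there are an $n$ and an instance with i.i.d. values for which $\operatorname{Rev}(v)/\operatorname{FRev}(v)\ge\frac1{2\mu}-\varepsilon$.*

*(c) There are metrics with $\mu\to0$ and instances with i.i.d. values for which this ratio is $\Omega\big(\frac1\mu\log\frac1\mu\big)$.*

## 4 Applications

### 4.1 Uniform Fairness and Welfare

Suppose all distances equal $\delta$, as in the uniform fairness experiments of [18]. Then

$$\rho=\frac1\mu=\frac{m}{1+(m-1)\delta/2},$$

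so the worst-case price in our model is $\Theta(\min\{m,1/\delta\})$. By Theorem 4(b), this loss occurs even with i.i.d. values once there are enough bidders. Symmetry alone therefore does not explain the small losses observed with uniform values.

Theorem 1 also gives sharper bounds for welfare. Take a kernel with constant diagonal $1/\rho$ and sell its goods in separate second-price auctions. This is fair and strategyproof, and it obtains a $1/\rho$ fraction of the unconstrained welfare at every value profile.

Conversely, suppose $n\ge m$ and let $S$ attain $\rho$. Give each user in $S$ a separate bidder who values that user at 1, and set all other values to zero. By Theorem 1(a), no fair allocation obtains more than a $2/\rho$ fraction of the welfare. For line metrics and ultrametrics the same bound gives $1/\rho$, so the welfare price is **exactly** $\rho$. Each metric used in the experiments of [18] is an ultrametric.

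### 4.2 Scaling Up

Let the users be $m$ independent uniform points in $[0,1]^D$, with $D$ fixed and the $\ell_\infty$ metric. We claim that $\rho$ and $1/\mu$ are both $\Theta(m^{1/D})$ with probability $1-O(1/m)$.

Connecting the points through a grid of mesh about $m^{-1/D}$ gives $\operatorname{mst}(M)=O(m^{1-1/D})$. Hence $\rho\ge1/\mu=\Omega(m^{1/D})$.

For the upper bound, put $C=\int_{\mathbb R^D}e^{-\|y\|_\infty}dy$ and $\lambda=(e^2Cm)^{1/D}$. The length $\ell$ of the path through a fixed sequence of $k$ distinct users satisfies

$$\mathbb E\,e^{-\lambda\ell}\le(C/\lambda^D)^{k-1}=(e^2m)^{-(k-1)}.$$

By Markov's inequality and a union bound over $m^k$ sequences, some such path has $\ell\le(k-1)/\lambda$ with probability at most $me^{-(k-1)}$. Summing over $k\ge1+2\ln m$ gives $O(1/m)$. Outside this event, sets of at least that size have $|S|/\tau(S)\le4\lambda$. Smaller sets have ratio at most $1+2\ln m$. This proves the claim.

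By Theorem 3, the price of fairness is $\Theta(m^{1/D})$. Scaling by the smallest distance would typically lose a factor of order $m^{2/D}$.

### 4.3 Non-uniform Fairness

Suppose the bidders form nonempty categories, and (1) is imposed within category $k$ using a metric with density $\rho_k$. For additive bidders with independent values, the worst-case price lies between

$$\tfrac14\max_k\rho_k\qquad\text{and}\qquad 8\sum_k\rho_k .$$

For the lower bound, give nonzero values to only one category and apply Theorem 3.

For the upper bound, let $R_k$ be the unconstrained optimal revenue from category $k$ alone. The seller can simulate absent bidders, so $\operatorname{Rev}(v)\le\sum_kR_k$. Serving only the best category earns at least

$$\max_k\frac{R_k}{8\rho_k}\ge\frac{\operatorname{Rev}(v)}{8\sum_k\rho_k}.$$

The bounds agree up to a constant when the number of categories is bounded.

## 5 Ethical Impact

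Our results take the similarity metric as given. A metric that encodes discrimination will produce discriminatory outcomes even when (1) holds exactly. The constraint can also be met by withholding useful ads, and a kernel may leave some probability unallocated.

The quantity $\rho$ bounds what a seller could lose in this model. It does not predict the loss in a particular market, and a large value does not justify weakening a metric that reflects legal or ethical obligations.

## 6 Conclusions & Future Technical Work

For additive bidders with independent values and a common metric, spanning trees determine the worst-case revenue cost of fairness up to a constant factor. A fixed repackaging of the users, followed by posted prices and entry fees, attains this bound.

Independence across users cannot be dropped. Two users at distance zero have $\rho=2$ and must be sold as a bundle, and bundling two correlated items can lose an arbitrarily large factor [16].

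We have not identified the optimal fair auction for a given prior. Nor do our results cover unit-demand bidders, or give a tight bound for many categories with different metrics. Kernels may also be useful in learned auctions, since any network that allocates their goods is exactly fair without a fairness penalty.

## 7 Appendix

### 7.1 Diagonals of Fair Kernels

We prove Theorem 1 using the following published result.

**Arborescence packing theorem [2].** *Let $G$ be a directed multigraph with root $o$, in which every other vertex has in-degree at least its out-degree. Let $\lambda(y)$ be the maximum number of arc-disjoint paths from $o$ to $y$. For every positive integer $k$, there are $k$ arc-disjoint out-arborescences rooted at $o$, not necessarily spanning, such that each $y\neq o$ belongs to at least $\min\{k,\lambda(y)\}$ of them.*

#### Step 1. The necessary condition

List $S$ as $j_1,\dots,j_k$ along a shortest path. For $j\in S$, walk from $j$ to each end of the path. This gives

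$$2K_j(j)\le K_j(j_1)+K_j(j_k)+\sum_{\ell=2}^k|K_j(j_\ell)-K_j(j_{\ell-1})|.$$

Summing over $j\in S$ gives $2\sum_{j\in S}K_j(j)\le2+\operatorname{path}(S)$. Since $1+\frac12\operatorname{path}(S)\le2\tau(S)$, part (a) follows.

#### Step 2. The dual network

The set of diagonals is compact and convex. It is also downward closed in $\mathbb R_+^M$, because each $K_j$ can be scaled down separately. By the separating hyperplane theorem, part (b) reduces to proving

$$W(w):=\max_K\sum_jw_jK_j(j)\ \ge\ w\cdot x\qquad\text{for all }w\ge0,\ x\in\Gamma. \tag{3}$$

Write the maximization as a linear program in variables $K_j(y)\ge0$ and $\eta_{j,e}\ge0$, where $e=\{y,y'\}$ ranges over pairs of users. Its constraints are

$$\sum_jK_j(y)\le1,\qquad\sum_j\eta_{j,e}\le d(e),\qquad K_j(y)-K_j(y')\le\eta_{j,e},$$

with the last imposed for both orders of the pair. Call the respective dual variables $\gamma_y$, $\kappa_e$ and $f_j(y',y)$. Strong duality gives nonnegative values satisfying

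$$W(w)=\sum_y\gamma_y+\sum_e\kappa_ed(e),\qquad f_j(y,y')+f_j(y',y)\le\kappa_e,$$

$$\gamma_y+\sum_{y'}\big(f_j(y',y)-f_j(y,y')\big)\ge w_j\mathbf 1[y=j].$$

Sum the last inequality over the users $y$ in a set $U\subseteq M$ containing $j$. Terms internal to $U$ cancel, so

$$\sum_{y\in U}\gamma_y+\sum_{e:\,|e\cap U|=1}\kappa_e\ \ge\ w_j. \tag{4}$$

#### Step 3. Decomposing the network into trees

Fix a positive integer $N$. Build a directed multigraph on $M\cup\{o\}$ with $\lceil N\gamma_y\rceil$ arcs from $o$ to $y$, and $\lceil N\kappa_e\rceil$ arcs in each direction of each pair $e$. Every user has in-degree at least its out-degree. By (4) and Menger's theorem, $\lambda(j)\ge Nw_j$.

Apply the packing theorem with $k\ge\max_j\lambda(j)$, and delete $o$ from each arborescence. This leaves a collection $\mathcal T$ of trees on subsets of $M$, with three properties:

- Each user $j$ lies in at least $Nw_j$ trees.
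- There are at most $\sum_y\lceil N\gamma_y\rceil$ trees, since each was attached to $o$ by its own arc.
- Their total length is at most $2\sum_e\lceil N\kappa_e\rceil d(e)$.

Apply the inequality defining $\Gamma$ to the vertex set of each tree and add:

$$N\,w\cdot x\ \le\ \sum_{T\in\mathcal T}\Big(1+\tfrac12\operatorname{length}(T)\Big)\ \le\ \sum_y\lceil N\gamma_y\rceil+\sum_e\lceil N\kappa_e\rceil d(e).$$

Dividing by $N$ and letting $N\to\infty$ proves (3), and hence (b).

#### Step 4. The exact cases

For a line metric, order $S$ by score. For an ultrametric, order $S$ so that every ball is contiguous. In either case, for every threshold, the consecutive pairs within that distance generate the same connected components as all pairs within that distance. The resulting path is therefore a minimum spanning tree. So $\operatorname{path}(S)=\operatorname{mst}(S)$, and the conditions in (a) and (b) coincide. ∎

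### 7.2 Revenue of the Kernel Auction

We prove Theorems 2(a) and 4(a), and the upper bound in Theorem 3.

#### Step 1. Bounding the unconstrained revenue

The next lemma uses the marginal mechanism of [15] and the favorite-item decomposition of [5].

**Lemma 5.** *Let $u$ be an instance. For any numbers $b_j\ge0$ and $t_i\ge\sum_jr_{ij}(b_j)$,*

$$\operatorname{Rev}(u)\le\sum_jb_j+\sum_it_i+\sum_{i,j}\mathbb E\min\{(u_{ij}-b_j)_+,t_i\}.$$

*Proof.* Let $\pi_i$ and $p_i$ be the interim allocations and payments of a BIC, interim IR mechanism. Since $\sum_i\mathbb E\,\pi_{ij}\le1$, its revenue is at most

$$\sum_jb_j+\sum_i\mathbb E[p_i-b\cdot\pi_i].$$

Fix $i$ and write $w=u_i-b$, $\pi=\pi_i$ and $p'=p_i-b\cdot\pi$. The bidder's utility is $w\cdot\pi-p'$. If no coordinate of $w$ is positive, IR gives $p'\le0$.

Let $E_j$ be the event that $w_j>0$ and $j$ is the first index maximizing $w$. Put

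$$\tilde p_j=p'-\sum_{k\ne j}w_k\pi_k.$$

For fixed $w_{-j}$, the pair $(\pi_j,\tilde p_j)$ is an incentive compatible, IR mechanism for selling one item of value $w_j$. With one buyer and one item, a posted price is optimal [19]. Applying this to the distribution of $w_j$ conditioned on $E_j$, and using independence, gives

$$\mathbb E[\tilde p_j\mathbf 1_{E_j}\mid w_{-j}]\le\sup_{s>0}s\Pr[w_j\ge s]=r_{ij}(b_j).$$

Therefore

$$\mathbb E\,p'\le t_i+\sum_k\mathbb E\big[(w_k)_+\mathbf 1_{E_k^c}\big].$$

Given $w_k=s>0$, the event $E_k^c$ requires another coordinate to be at least $s$. By independence and a union bound, this has probability at most $\min\{1,t_i/s\}$. The $k$th term is thus at most $\mathbb E\min\{(w_k)_+,t_i\}$. Summing over bidders finishes the proof. ∎

To cover both theorems, we add two parameters to Section 3.2: a number $\theta\in(0,1]$, and multipliers $\sigma_j\ge0$ such that

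$$V_{ij}\ge\sigma_ju_{ij}\quad\text{always}.$$

In both applications $u_i$ is a function of $v_i$. Replace the cap $t_i$ in (2) by $\theta t_i$, and multiply all prices of good $j$ by $\sigma_j$. In the fee variant, use

$$e_i(S)=\Big(\sum_{j\in S}\sigma_j\mathbb E\,Y_{ij}-\Delta_i\Big)_+,\qquad \Delta_i^2=2\theta t_i\sum_j\sigma_j^2r_{ij}.$$

Section 3.2 is the case in which $\theta$ and all $\sigma_j$ equal 1.

Let $A=\sum_ja_j=\sum_it_i$ and $H=\sum_jh_j$, so that $\sum_jb_j=A+H/2$. Since $b_j\ge a_j$,

$$\Pr[u_{ij}-b_j\ge s]\le r_{ij}/s\qquad\text{for all }s>0. \tag{5}$$

Integrating (5) from $\theta t_i$ to $t_i$ gives

$$\mathbb E\min\{(u_{ij}-b_j)_+,t_i\}\le\mathbb E\,Y_{ij}+r_{ij}\ln(1/\theta).$$

Lemma 5 now yields

$$\operatorname{Rev}(u)\le\big(2+\ln(1/\theta)\big)A+\tfrac32H. \tag{6}$$

#### Step 2. The price variant

Let $\omega_j$ be the probability that good $j$ is never sold. It is available to bidder $i$ with probability at least $\omega_j$, and its availability is independent of her values. If it is available and $u_{ij}\ge a_j+s_{ij}$, she buys it. Its expected revenue is therefore at least

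$$\sigma_j\Big((1-\omega_j)a_j+\omega_j\sum_is_{ij}\Pr[u_{ij}\ge a_j+s_{ij}]\Big)=\sigma_ja_j.$$

So the revenue of this variant satisfies

$$R_{\rm price}\ge\sum_j\sigma_ja_j. \tag{7}$$

#### Step 3. The fee variant

Condition on the set $S$ available to bidder $i$, which is independent of her values. Her gain from entering, before the fee, is

$$\sum_{j\in S}(V_{ij}-\sigma_jb_j)_+\ \ge\ Z:=\sum_{j\in S}\sigma_jY_{ij}.$$

The summands of $Z$ are independent, even though the $V_{ij}$ need not be. By (5),

$$\mathbb E\,Y_{ij}^2=\int_0^{\theta t_i}2s\Pr[u_{ij}-b_j\ge s]\,ds\le2\theta t_ir_{ij}.$$

Hence $\operatorname{Var}Z\le\Delta_i^2$. Cantelli's inequality gives $\Pr[Z\ge\mathbb EZ-\Delta_i]\ge\frac12$. Her expected fee payment is thus at least $\frac12\big(\sum_{j\in S}\sigma_j\mathbb E\,Y_{ij}-\Delta_i\big)$.

Now let $\omega_j$ be the probability that good $j$ is never sold in this variant. Adding prices and fees, and using $b_j\ge h_j/2$, we get

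$$R_{\rm fee}\ge\sum_j\sigma_j\Big((1-\omega_j)b_j+\omega_j\frac{h_j}2\Big)-\frac12\sum_i\Delta_i\ \ge\ \frac12\Big(\sum_j\sigma_jh_j-\sum_i\Delta_i\Big). \tag{8}$$

#### Step 4. Arbitrary discounts

Given $x\in\Gamma$, take a kernel with diagonal $x$ from Theorem 1. Set $u=x\circ v$, $\theta=1$ and all $\sigma_j=1$. Then $\Delta_i=\sqrt2\,t_i$, and (7) and (8) give

$$A\le R_{\rm price},\qquad H\le2R_{\rm fee}+\sqrt2A.$$

By (6),

$$\operatorname{Rev}(x\circ v)\le\Big(2+\frac3{\sqrt2}\Big)R_{\rm price}+3R_{\rm fee}\le8\max\{R_{\rm price},R_{\rm fee}\}.$$

This proves Theorem 2(a). Taking every $x_j=1/\rho$ proves the upper bound in Theorem 3.

#### Step 5. Identically distributed users

We use Bird's allocation [3]. Give pairs of users length $d/2$, and add a source $o$ at distance 1 from every user. A minimum spanning tree on $S\cup\{o\}$ then has length $\tau(S)$.

Root a minimum spanning tree on $M\cup\{o\}$ at $o$, and let $x_j$ be the length of the edge from $j$ to its parent. Then $x(M)=\tau(M)=\mu m$. For any nonempty $S$, replacing the parent edges of its users by a spanning tree on $S\cup\{o\}$ leaves the graph connected. Minimality gives $x(S)\le\tau(S)$, so $x\in\Gamma$.

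Take a kernel with diagonal $x$, and set $u=v$, $\sigma=x$ and $\theta=\mu$. By symmetry, $a_j=A/m$, $h_j=H/m$ and $r_{ij}=t_i/m$. Since $\sum_jx_j^2\le\mu m$, we have $\Delta_i\le\sqrt2\,\mu t_i$. Inequalities (7) and (8) become

$$\mu A\le R_{\rm price},\qquad\mu H\le2R_{\rm fee}+\sqrt2\,\mu A.$$

Substituting into (6) gives

$$\mu\operatorname{Rev}(v)\le\big(8+\ln(1/\mu)\big)\max\{R_{\rm price},R_{\rm fee}\}.$$

This proves Theorem 4(a). ∎

### 7.3 Lower Bounds

#### Step 1. Proof of Theorem 2(b) and the lower bound in Theorem 3

We use widely separated value scales, as in the comparison of bundling and separate sales in [15], and arrange them along a shortest path.

Fix a nonempty set $S$, listed as $j_1,\dots,j_k$ along such a path, and let $B$ be large. Independently for all bidders and all $\ell$, the value of user $j_\ell$ is $B^\ell$ with probability $B^{-\ell}$, and zero otherwise. Users outside $S$ have value zero. Selling users separately gives, for every $x\in[0,1]^M$,

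$$\operatorname{Rev}(x\circ v)\ge\sum_\ell x_{j_\ell}B^\ell\big(1-(1-B^{-\ell})^n\big)\ \longrightarrow\ n\,x(S)\quad\text{as }B\to\infty. \tag{9}$$

Consider one bidder in a weakly fair, BIC, interim IR mechanism. Let $\pi$ and $p$ be her interim allocation and payment. IR gives $p(0)\le0$, so replacing $p$ by $p-p(0)$ cannot lower revenue. This shift preserves the incentive constraints. The two constraints between a type $v_i$ and the zero type then give

$$0\le p(v_i)\le\sum_jv_{ij}.$$

Each of her $k$ random values has mean 1, and the probability that some other value is nonzero is at most $1/(B-1)$. Hence types with two or more nonzero values contribute at most $k/(B-1)$ to her expected payment.

Let $\pi^\ell$ and $p_\ell$ belong to the type that values only $j_\ell$, and put $\alpha_\ell=\pi^\ell_{j_\ell}$. This type has probability at most $B^{-\ell}$. Comparing the first type with the zero type gives $p_1/B\le\alpha_1$. For $\ell\ge2$, type $\ell$ must not gain by reporting type $\ell-1$. Therefore

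$$\frac{p_\ell}{B^\ell}\le\alpha_\ell-\pi^{\ell-1}_{j_\ell}+\frac{p_{\ell-1}}{B^\ell}\le\alpha_\ell-\alpha_{\ell-1}+d(j_{\ell-1},j_\ell)+\frac1B,$$

where the second inequality uses weak fairness. The terms $\alpha_\ell$ telescope, and $\alpha_k\le1$. Summing over bidders gives

$$\operatorname{WRev}(v)\le n\Big(1+\operatorname{path}(S)+\frac{2k}{B-1}\Big). \tag{10}$$

Under the hypothesis of Theorem 2(b), inequalities (9) and (10) imply

$$x(S)\le1+\operatorname{path}(S)\le4\tau(S).$$

Since $S$ was arbitrary, $x\in4\Gamma$. Taking every $x_j=1$ in (9), with $S$ attaining $\rho$, proves the lower bound in Theorem 3. ∎

#### Step 2. Proof of Theorem 4(b)

Let every value be 1 with probability $n^{-3/4}$ and zero otherwise, and let $n\to\infty$. Posting price 1 for each user earns $m-o(1)$.

With probability at least $1-m^2n^{-1/2}$, no bidder values two users. On this event, take any fair allocation and let $K_j$ be the sum of the rows of the bidders who value $j$. This is a fair kernel, and the welfare is $\sum_jK_j(j)$. By Theorem 1(a), the welfare is at most $2\tau(M)$.

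Welfare never exceeds $m$, and IR bounds revenue by welfare. Hence $\operatorname{FRev}(v)\le2\mu m+o(1)$. ∎

#### Step 3. Proof of Theorem 4(c)

For a large integer $L$, put $N=2^L$, $n=N^4$ and $m=nN$. Let $G$ be a set of $m-n$ users at mutual distance zero, and let all other distances between distinct users be 1. Then $\tau(M)=1+n/2$, so $\mu=\Theta(1/N)$.

Each value equals $2^\ell$ with probability $2^{-\ell}/(2n)$, for $\ell=1,\dots,L$, and is zero otherwise. Thus

$$\mathbb E\,v_{ij}=\frac L{2n},\qquad\mathbb E\,v_{ij}^2\le\frac Nn,\qquad\Pr[v_{ij}>0]\le\frac1{2n},\qquad\Pr[v_{ij}\ge s]\le\frac1{ns}.$$

*Without fairness.* Visit the bidders in order. When the set $S$ remains, offer the bidder all users in $S$ for whom she reports a positive value, at the total price $(|S|L/(2n)-N)_+$. This is strategyproof and IR.

Her total value for $S$ has variance at most $mN/n=N^2$. By Cantelli's inequality, she accepts with probability at least $1/2$. Each user has value zero for all bidders with probability at least $1/2$, so $\mathbb E|S|\ge m/2$. Therefore

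$$\operatorname{Rev}(v)\ge m\Big(\frac L8-\frac12\Big).$$

*With fairness.* A fair mechanism gives each bidder the same probability for all users in $G$. It therefore sells $G$ as one item of value $U_i=\sum_{j\in G}v_{ij}$. Formally, it induces a BIC, interim IR mechanism for $n+1$ independent items, in which the seller samples the individual values in $G$ conditional on $U_i$.

We have $\mathbb E\,U_i^2\le N^2(L^2/4+1)\le n$, and hence

$$\mathbb E(U_i-n)_+\le\frac{\mathbb E\,U_i^2}{4n}\le1.$$

Apply Lemma 5 with $b_G=n$ and with $b_j=0$ for the other $n$ items. Since $r_{iG}(n)\le1$ and $r_{ij}(0)\le1/n$, we may take $t_i=2$. Each bidder's expectation terms in the lemma sum to at most $1+n\cdot2\cdot\frac1{2n}=2$. Thus

$$\operatorname{FRev}(v)\le n+2n+2n=5n.$$

The ratio of the two revenues is at least $N(L-4)/40$, which is $\Omega\big(\frac1\mu\log\frac1\mu\big)$. ∎
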